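# The Price of Justice in a Free Economy: Efficiency Bounds for Increasing Technologies of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demeze-Jouatsa, Pongou and Tondji show that fair pay guarantees a pure-strategy equilibrium in a finite economy, and that a high enough tax, rebated equally, makes some equilibrium efficient. We determine how far this efficiency result can be improved when the reference point is fixed and effort is costless. Suppose that an additional active agent never lowers output, and that at most $k$ agents interact at a time, as complements or as substitutes. At every tax rate below 100 percent, the worst-case ratio of optimal output to best equilibrium output, over all population sizes, is $(2/j_0^2+o(1))k^2\ln k$ as $k\to\infty$. Here $j_0=2.4048\ldots$ is the first zero of the Bessel function $J_0$. The lower bound comes from dominance-solvable economies with three actions per agent, in which every agent loses this factor. With $n$ agents, the largest untaxed share that guarantees a fixed ratio $\lambda>1$ is $(1+o(1))(\lambda-1)/(n\ln\min\{n,k^2\})$, again as $k\to\infty$. If output is only required to increase on average, we find the worst-case ratio exactly, for all $n$, $k$ and tax rates. In large economies, giving up anonymity while keeping the other principles of fair pay saves at most a logarithmic factor.

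**Keywords**: Market justice; Social justice; Shapley pay scheme; Taxation; Pure strategy Nash equilibrium; Price of stability; Extremal polynomials.

> *"With team production it is difficult, solely by observing total output, to either define or determine each individual's contribution to this output of the cooperating inputs."*
>
> Alchian and Demsetz (1972, p. 779)

## 1 Introduction

A society that pays its members fairly would also like them to produce as much as they can. The two goals may conflict, because an action can raise an agent's claim on output while lowering output itself. Demeze-Jouatsa, Pongou and Tondji (2021), henceforth DPT, study this conflict in a *free and fair economy*. Agents choose their inputs non-cooperatively, and pay obeys four principles of market justice: *anonymity*, *local efficiency*, *unproductivity* and *marginality*. These principles single out the Shapley pay scheme, and they guarantee an equilibrium in pure strategies.

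DPT observe that every equilibrium may be inefficient, and they offer three remedies. The first is a monotonicity condition under which each agent has an action that is best for output whatever the others do.[^1] The second is to tax a share $1-\alpha$ of output and return it in equal parts; for each economy, some tax rate below 100 percent secures an efficient equilibrium. The third is to move the reference point to an optimal profile, which requires the designer to know one. These results do not say how much is lost when no remedy is available, or how high the tax must be. We keep the reference point fixed and ask two questions:

**A:** What fraction of the optimal output does fair pay guarantee at the best equilibrium?

**B:** How much can this guarantee be improved by taxation, or by giving up one of the principles?

The answers depend on how many agents interact at a time. A technology has *order* $k$ if it is a sum of terms that each involve at most $k$ agents. The terms may have either sign, so both synergy and duplication of work are allowed. With $n$ agents, every technology has order $n$. A technology is *increasing* if an additional active agent never lowers output. It is *increasing on average* if the withdrawal of a randomly chosen active agent never raises expected output. We measure inefficiency by the *price of stability*, the ratio of optimal output to output at the best equilibrium.

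Our first result gives the worst-case price of stability exactly, for all $n$, $k$ and $\alpha$, over technologies that are increasing on average (Theorem 1). It is at most $2k^2(1+2\ln k)$, however many agents and actions there are (Proposition 1). With pairwise interactions and no tax, it equals 3.

Our main result is a lower bound for increasing technologies (Theorem 2). For large $k$, we construct economies with three actions per agent in which two rounds of strict dominance leave a single outcome. It follows that at every tax rate below 100 percent, the worst case over all population sizes is

$$\left(\frac{2}{j_0^2}+o(1)\right)k^2\ln k,\qquad \frac{2}{j_0^2}=0.3458\ldots,$$

as $k\to\infty$ (Corollary 1). If all interaction effects were non-negative, the standard potential argument would give a bound of $k$. Combining complements with substitutes therefore more than squares that bound. Moreover, in an untaxed economy, interactions of order slightly above $\sqrt n$ are asymptotically as harmful as unrestricted ones.

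We then turn to question B. For large $k$, an economy with an increasing technology is guaranteed half of its optimal output only if the untaxed share is at most about $1/(n\ln\min\{n,k^2\})$, and a share of this size suffices (Corollary 2). Discrimination is of little help. In large economies, every scheme that satisfies the three principles other than anonymity loses a factor of at least $(1-o(1))k^2/j_0^2$. So does every scheme that lets independent firms divide their own output equally (Theorem 3).

Section 2 presents the model. Section 3 derives the exact guarantee, and Section 4 constructs the lower bound for increasing technologies. Section 5 applies the analysis to taxation and to other pay schemes. Section 6 discusses related work, and Section 7 concludes. Two lemmas on polynomials are proved in the appendix.

[^1]: This is the property used in the proof of DPT's Theorem 2, and we read their monotonicity condition in this sense. Taken literally, their definition of weak monotonicity is met by every technology, since one can order profiles by output. The *increasing* technologies studied here need not have the property; see Example 1.

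## 2 A free and fair economy with interactions of bounded order

In this section, we recall the model of DPT and define the classes of technologies that we study.

### 2.1 A free and fair economy

The set of agents is $N=\{1,\dots,n\}$. Agent $i$ has a finite action set $X_i$ that contains a reference action $o_i$, and $X=\times_{i\in N}X_i$. A *technology* is a function $f:X\to\mathbb R$ with $f(o)=0$. The set of *active* agents at $x$ is $N^x=\{i:x_i\ne o_i\}$. For $S\subseteq N$, the profile $x^S$ agrees with $x$ on $S$ and with $o$ elsewhere. The *marginal contributions* of $i$ at $x$ are the numbers $f(x^{S\cup\{i\}})-f(x^S)$, for $S\subseteq N\setminus\{i\}$.

A pay scheme $\phi$ assigns a vector $\phi(f,x)\in\mathbb R^n$ to each technology and profile. The principles of market justice are the following.

- **Anonymity.** Relabeling the active agents relabels their pay.
- **Local efficiency.** $\sum_i\phi_i(f,x)=f(x)$.
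- **Unproductivity.** An agent whose marginal contributions are zero at every profile is paid zero.
- **Marginality.** If each marginal contribution of $i$ at $x$ is at least as large under $f$ as under $g$, then $\phi_i(f,x)\ge\phi_i(g,x)$.

Extending Shapley (1953) and Young (1985), DPT show that these principles characterize the *Shapley pay scheme*

$$Sh_i(f,x)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\left[f(x^{S\cup\{i\}})-f(x^S)\right].\tag{1}$$

This is the expected marginal contribution of $i$ to her predecessors in a uniformly random order of $N$. Ordering only the active agents, as DPT do, gives the same number.

In an *$\alpha$-free economy*, agent $i$ receives the egalitarian Shapley value (Joosten, 1996)

$$\alpha\,Sh_i(f,x)+(1-\alpha)\frac{f(x)}n=\alpha\left[Sh_i(f,x)+\beta f(x)\right],\qquad \beta=\frac{1-\alpha}{\alpha n}.\tag{2}$$

The tax rate is $1-\alpha$, and the free and fair economy is the case $\alpha=1$. We take $\alpha\in(0,1]$ throughout, since under the equal split every optimal profile is an equilibrium. Agents care only about their pay, and an *equilibrium* is a pure strategy Nash equilibrium. The *gain* from a deviation by $i$ is the resulting change in $Sh_i+\beta f$.

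### 2.2 Technologies and the price of stability

**Definition 1.** Let $1\le k\le n$. A technology has *order* $k$ if it is a sum of functions, each of which depends on the actions of at most $k$ agents.

This is $k$-additivity (Grabisch, 1997), adapted to general action sets.

**Definition 2.** A technology $f$ is:

1. *increasing* if $f(x)\ge f(x_{-i},o_i)$ for all $x$ and $i$;
2. *increasing on average* if $\sum_{i\in N}[f(x)-f(x_{-i},o_i)]\ge0$ for all $x$.

**Definition 3.** The *price of stability* of an economy is

$$\frac{\max\{f(x):x\in X\}}{\max\{f(x):x\text{ is an equilibrium}\}}.$$

We write $\Pi(n,k,\alpha)$ for its supremum over $\alpha$-free economies with $n$ agents, arbitrary finite action sets, and a non-zero increasing technology of order $k$. We write $\overline\Pi(n,k,\alpha)$ for the same supremum over technologies that are increasing on average.

Clearly $\Pi\le\overline\Pi$. All our examples use the action set $\{o,C,D\}$ for every agent. We denote by $c$ and $d$ the numbers of agents who choose $C$ and $D$, and by $\mathbf C$ and $\mathbf D$ the profiles at which everyone chooses $C$ or everyone chooses $D$. The counts $c$ and $d$ are sums of indicators of individual actions. Hence a polynomial in $(c,d)$ of total degree at most $k$ that vanishes at $(0,0)$ is a technology of order $k$.

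**Example 1.** There are two agents and no tax. An agent who works alone produces 2 with $C$ and 20 with $D$. When both work, $f(C,C)=54$, $f(C,D)=f(D,C)=38$ and $f(D,D)=22$. This technology is increasing. Table 1 gives the Shapley payoffs.

| | $o$ | $C$ | $D$ |
|---|---|---|---|
| $o$ | (0, 0) | (0, 2) | (0, 20) |
| $C$ | (2, 0) | (27, 27) | (10, 28) |
| $D$ | (20, 0) | (28, 10) | (11, 11) |

*Table 1: A 2-agent free and fair economy with an increasing technology*

Action $D$ is strictly dominant, and the price of stability is $54/22$. Action $C$ is valuable only in a full team. Action $D$ is valuable alone but is largely duplicated in a team. Fair pay rewards $D$ for what it would have produced in a smaller team, although that team never forms.

## 3 Equilibrium efficiency: an exact guarantee

In this section, we compute $\overline\Pi$ and bound it independently of the size of the population.

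### 3.1 Technologies that are increasing on average

Let $A(n,k)$ be the set of polynomials $a$ of degree at most $k$ such that $0=a(0)\le a(1)\le\dots\le a(n)=1$. This set is a compact polytope. Define

$$p^-=\min_{a\in A(n,k)}\sum_{s=1}^n\frac{a(s)}s,\qquad p^+=\max_{a\in A(n,k)}\sum_{s=1}^n\frac{a(s)}s.$$

Each is the value of a linear program in the coefficients of $a$.

**Theorem 1.** *For all $n\ge k\ge1$ and $\alpha\in(0,1]$,*

$$\overline\Pi(n,k,\alpha)=\frac{p^++\beta}{p^-+\beta}.$$

*The supremum is approached by economies with three actions per agent and a unique equilibrium.*

The proof uses the potential of Hart and Mas-Colell (1989), written through the multilinear extension of Owen (1972). Let $F_x(t)$ be the expected value of $f(x^S)$ when each agent belongs to $S$ independently with probability $t$. Put

$$P(x)=\int_0^1\frac{F_x(t)}t\,dt,\qquad \Phi(x)=P(x)+\beta f(x).$$

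Parts (i) and (ii) of the next lemma are known; see also Ui (2000).

**Lemma 1.**

*(i) If $N^x\subseteq N'\subseteq N$, then $P(x)=\sum_{s=1}^{|N'|}a_x(s)/s$, where $a_x(s)$ is the average of $f(x^S)$ over the subsets $S\subseteq N'$ of size $s$.*

*(ii) The gain from any deviation equals the change in $\Phi$. In particular, every maximizer of $\Phi$ is an equilibrium.*

*(iii) If $f$ has order $k$ and is increasing on average, then $f(x)\ge0$ and $p^-f(x)\le P(x)\le p^+f(x)$ for all $x$.*

*Proof of Lemma 1.* (i) With $n'=|N'|$, we have $F_x(t)=\sum_{s=1}^{n'}\binom{n'}{s}t^s(1-t)^{n'-s}a_x(s)$. Moreover, $\binom{n'}{s}\int_0^1t^{s-1}(1-t)^{n'-s}dt=1/s$.

(ii) Take $N'=N$. If $i\in S$ and $|S|=s$, the coefficient of $f(x^S)$ is $(s-1)!(n-s)!/n!$ both in $P(x)$ and in (1). The remaining terms do not involve $x_i$. Thus $Sh_i(f,x)-P(x)$ does not depend on $x_i$.

(iii) Take $N'=N$ again. As a function of $S$, the output $f(x^S)$ is a multilinear polynomial of degree at most $k$ in the indicators $1[i\in S]$. A product of $r$ distinct indicators has average $\binom sr/\binom nr$ over the sets of size $s$. Hence $a_x$ is a polynomial of degree at most $k$, with $a_x(0)=0$ and $a_x(n)=f(x)$.

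The difference $a_x(s)-a_x(s-1)$ is the average, over the sets $S$ of size $s$, of

$$\frac1s\sum_{i\in S}\left[f(x^S)-f(x^{S\setminus\{i\}})\right]\ge0.$$

So $f(x)\ge0$. Either $f(x)=0$ and $a_x$ vanishes on $\{0,\dots,n\}$, or $a_x/f(x)\in A(n,k)$. In both cases the claim follows from (i). ∎

*Proof of Theorem 1.* Let $x$ maximize $\Phi$ and let $y$ maximize $f$. By Lemma 1, $x$ is an equilibrium and

$$(p^++\beta)f(x)\ge\Phi(x)\ge\Phi(y)\ge(p^-+\beta)f(y).$$

This proves the upper bound.

For the lower bound, take $a,b\in A(n,k)$ that are strictly increasing on $\{0,\dots,n\}$. Put $L_a(s)=\sum_{r=1}^sa(r)/r+\beta a(s)$, and define $L_b$ in the same way. Both are strictly increasing in $s$. Choose $0<M<L_b(n)/L_a(n)$ and set

$$f(c,d)=M\,c\,\frac{a(s)}s+d\,\frac{b(s)}s,\qquad s=c+d.$$

Since $a(s)/s$ and $b(s)/s$ are polynomials of degree at most $k-1$, this technology has order $k$.

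Let $s\ge1$. A random set of $r$ active agents contains on average $rc/s$ agents who choose $C$ and $rd/s$ who choose $D$. Its expected output is therefore $[cMa(r)+d\,b(r)]/s$. Comparing $r=s$ with $r=s-1$ shows that $f$ is increasing on average. Lemma 1(i), with $N'=N^x$, gives

$$\Phi(c,d)=\frac{cML_a(s)+dL_b(s)}s.$$

If $1\le s<n$, then

$$\frac cs\,\Phi(c+1,d)+\frac ds\,\Phi(c,d+1)=\frac{cML_a(s+1)+dL_b(s+1)}s>\Phi(c,d).$$

An inactive agent thus gains from at least one of $C$ and $D$. The same is true when $s=0$, because $\Phi(0,1)>0$. If $s=n$, then $\Phi(n-d,d)$ is strictly increasing in $d$, by the choice of $M$.

The only equilibrium is therefore $\mathbf D$. Its output is 1, while $f(\mathbf C)=M$. Mixing with $s\mapsto s/n$ shows that the strictly increasing elements are dense in $A(n,k)$. Hence $M$ can be taken arbitrarily close to $(p^++\beta)/(p^-+\beta)$. ∎

### 3.2 A guarantee that does not depend on population size

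To estimate $p^-$ and $p^+$, we use a classical extremal problem of Chebyshev. A *density of degree $r$* is a polynomial $\rho$ of degree at most $r$ that is non-negative on $[0,1]$ and has integral 1 there. Let

$$\mu_r=\min\left\{\int_0^1(1-t)\rho(t)\,dt:\ \rho\text{ is a density of degree }r\right\}.$$

Let $j_0$ be the first positive zero of the Bessel function $J_0$.

**Lemma 2.** *Every density of degree $r$ is at most $(r+1)^2$ on $[0,1]$. The minimum $\mu_r$ is attained, $\mu_r\ge\frac1{2(r+1)^2}$, and $r^2\mu_r\to j_0^2$ as $r\to\infty$.*

*Proof of Lemma 2.* See Appendix. ∎

For later use, fix a minimizer $\rho$ and put $W_r(t)=\int_0^t\rho$. This polynomial has degree at most $r+1$ and increases from 0 to 1 on $[0,1]$. Integration by parts and monotonicity give

$$\int_0^1W_r=\mu_r,\qquad \frac1n\sum_{s=1}^nW_r(s/n)\le\frac1n+\mu_r.\tag{3}$$

From now on, we write $m=\min\{n,k^2\}$.

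**Proposition 1.** *For all $n\ge k\ge1$ and $\alpha\in(0,1]$,*

$$\overline\Pi(n,k,\alpha)\le\frac{1+\ln m+\beta}{\max\{1/n,\ \mu_{k-1}\}+\beta}\le\frac{1+2\ln k}{\mu_{k-1}}\le2k^2(1+2\ln k).$$

*Proof of Proposition 1.* Let $a\in A(n,k)$ and $L=\sum_sa(s)/s$. Then $1/n\le L\le H_n\le1+\ln n$, where $H_n$ is the $n$th harmonic number.

Consider $F(t)=\sum_s\binom nst^s(1-t)^{n-s}a(s)$. It has degree at most $k$, because the expectation of $\binom sr$ under this binomial law is $\binom nrt^r$. It satisfies $F(0)=0$ and $F(1)=1$, and on $[0,1]$,

$$F'(t)=n\sum_{s=0}^{n-1}\binom{n-1}st^s(1-t)^{n-1-s}\,[a(s+1)-a(s)]\ge0.$$

So $F'$ is a density of degree $k-1$, and Lemma 2 gives $F(t)\le\min\{1,k^2t\}$. As in Lemma 1(i), $L=\int_0^1F(t)\,dt/t$. Therefore

$$\mu_{k-1}\le\int_0^1(1-t)F'(t)\,dt=\int_0^1F\le L\le\int_0^1\min\{1/t,k^2\}\,dt=1+2\ln k.$$

Theorem 1 now gives the first inequality. The second holds because removing $\beta$ from both terms of a ratio that is at least 1 cannot lower it. The third follows from Lemma 2. ∎

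**Example 2.** If $k=2$, the density $F'$ above is a mixture of $2t$ and $2(1-t)$, so $1/2\le L\le3/2$. The two values are attained by $a(s)=\frac{s(s-1)}{n(n-1)}$ and by $1-a(n-s)$. If $k=n$, every non-decreasing sequence from 0 to 1 is allowed, so $p^-=1/n$ and $p^+=H_n$. Thus

$$\overline\Pi(n,2,\alpha)=1+\frac{2\alpha n}{\alpha n+2(1-\alpha)},\qquad \overline\Pi(n,n,\alpha)=1+\alpha(nH_n-1).$$

With 1,000 agents and pairwise interactions, a tax of 90 percent lowers the worst-case ratio only from 3 to about 2.96.

## 4 Equilibrium inefficiency with an increasing technology

The technology in the proof of Theorem 1 need not be increasing, because an additional agent who chooses $C$ can lower the term $d\,b(s)/s$. One might hope for a much better guarantee when no agent's presence is ever harmful. Our main result shows that the guarantee improves by a factor of at most $2+o(1)$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there exists $k_0$ with the following property. For all $n\ge k\ge k_0$ and $\alpha\in(0,1]$, there is an $\alpha$-free economy with action sets $\{o,C,D\}$ and an increasing technology of order $k$ in which:*

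1. *two rounds of elimination of strictly dominated actions leave only $\mathbf D$;*
2. *every agent's pay at $\mathbf D$ is positive, and the ratio of her pay at $\mathbf C$ to her pay at $\mathbf D$ is at least*

$$(1-\varepsilon)\,\frac{\ln m+\beta}{1/n+j_0^2/k^2+\beta}.$$

By the first property, $\mathbf D$ is also the only mixed or correlated equilibrium.

### 4.1 The construction

We first build a smooth technology that is not a polynomial. Put $\gamma=\varepsilon/6$ and

$$\eta=m^{\gamma-1},\qquad h=\lfloor(1-\gamma)k\rfloor,\qquad p=\frac1n+\mu_h,\qquad \kappa=\frac{1-\gamma}{p+\beta}.$$

Since $k\le m\le k^2$, $m\le n$ and $h\le k-1$, we have

$$k^{2\gamma-2}\le\eta\le k^{-1/2},\qquad 1\le\eta n\le n,\qquad \kappa\le2k^2,\qquad \kappa\beta\le1.\tag{4}$$

The bound on $\kappa$ uses Lemma 2. Define the following functions on $[0,1]$:

$$G(u)=\frac u{u+\eta},\qquad \Lambda(u)=\ln\left(1+\frac u{2\eta}\right),\qquad Q=\Lambda+\beta G,$$

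$$Y(v)=e^{2(v-1)/\eta},\qquad \Psi(v)=v^2\,W_h(v)\,Y(v).$$

Let $u=d/n$ be the share of agents who choose $D$, and let $v=(c+d)/n$ be the share of active agents. The smooth technology is

$$g(u,v)=G(u)+\kappa\,\Psi(v)\,[Q(v)-Q(u)].\tag{5}$$

The first term is a task that a few agents choosing $D$ can nearly complete. It never produces more than 1. The second term is a large project that delivers only when almost everyone is active, and whose value falls as agents move from $C$ to $D$. We have chosen $Q$ so that, at every value of $d$, the pay lost on the project is slightly smaller than the pay won on the task. The factor $Y$ ensures that an entrant who chooses $D$ helps the project through her presence at least as much as she harms it through her action.

**Lemma 3.** *On the triangle $0\le u\le v\le1$, we have $\partial_vg\ge0$ and $\partial_ug+\partial_vg\ge0$.*

*Proof of Lemma 3.* The functions $G$, $Q$ and $\Psi$ are non-negative and non-decreasing. Hence

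$$\partial_vg=\kappa\Psi'(v)[Q(v)-Q(u)]+\kappa\Psi(v)Q'(v)\ge0.$$

Next, $-\Lambda''/\Lambda'=1/(u+2\eta)$ and $-G''/G'=2/(u+\eta)$. Thus $-Q''\le(2/\eta)Q'$, and integration gives

$$Q'(u)-Q'(v)\le\frac2\eta\,[Q(v)-Q(u)].$$

Since $v^2W_h(v)$ is non-decreasing, we also have $\Psi'\ge(2/\eta)\Psi$. Therefore

$$\partial_ug+\partial_vg=G'(u)+\kappa\Big(\Psi'(v)[Q(v)-Q(u)]-\Psi(v)[Q'(u)-Q'(v)]\Big)\ge0.\qquad∎$$

**Lemma 4.** *Under the technology $g$, suppose that all agents other than $i$ are active. Then the gain of $i$ from replacing $C$ by $D$ is at least $(1+\beta)\gamma\eta/(4n)$.*

*Proof of Lemma 4.* Put $\nu=\eta n\ge1$. For a function $V$ on $[0,1]$, write $\Delta V(z)=V(\frac{z+1}n)-V(\frac zn)$. For $z=0,\dots,n-1$,

$$\Delta G(z)=\frac\nu{(z+\nu)(z+1+\nu)},\qquad \Delta\Lambda(z)\le\frac1{z+2\nu}\le\frac1{z+1+\nu}.$$

Consequently $\Delta Q(z)\le q(z)$, where

$$q(z)=\frac1{z+1+\nu}+\beta\,\Delta G(z).$$

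*Step 1. A formula for the gain.* Suppose that $d$ of the other agents choose $D$. In a uniformly random order of $N$, let $R$ be the rank of $i$, and let $Z$ be the number of her predecessors who choose $D$. By (1), (5) and $\Psi(1)=1$, the gain is

$$\Gamma=\mathbb E\big[\Delta G(Z)-\kappa\Psi(R/n)\Delta Q(Z)\big]+\beta\big[\Delta G(d)-\kappa\Delta Q(d)\big].$$

The variable $Z$ is uniform on $\{0,\dots,d\}$, so

$$\mathbb E[\Delta G(Z)]=\frac{G((d+1)/n)}{d+1}=\frac1{d+1+\nu}.$$

It follows that

$$\Gamma\ge(1-\kappa\beta)\,q(d)-\kappa\,\mathbb E\big[\Psi(R/n)\,q(Z)\big].\tag{6}$$

*Step 2. We show that $\mathbb E[q(Z)\mid R=r]\le(n/r)^2q(d)$.* For $0\le z\le d$, the inequality $\nu\ge1$ gives $\frac{d+\nu}{z+\nu}\le\frac{d+1}{z+1}$ and $\frac{d+1+\nu}{z+1+\nu}\le\frac{d+2}{z+2}$. Applying these bounds to the two terms of $q$, we obtain

$$q(z)\le\frac{(d+1)(d+2)}{(z+1)(z+2)}\,q(d).$$

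Given $R=r$, the probability that $Z=z$ is $\binom dz\binom{n-1-d}{r-1-z}\big/\binom{n-1}{r-1}$. By Vandermonde's identity,

$$\frac{\mathbb E[q(Z)\mid R=r]}{q(d)}\le\sum_{z=0}^d\frac{\binom{d+2}{z+2}\binom{n-1-d}{r-1-z}}{\binom{n-1}{r-1}}\le\frac{\binom{n+1}{r+1}}{\binom{n-1}{r-1}}=\frac{n(n+1)}{r(r+1)}\le\frac{n^2}{r^2}.$$

*Step 3. Conclusion.* The rank $R$ is uniform on $\{1,\dots,n\}$, and $\Psi(v)\le v^2W_h(v)$. Step 2 and (3) give

$$\mathbb E\big[\Psi(R/n)\,q(Z)\big]\le\frac{q(d)}n\sum_{r=1}^nW_h(r/n)\le p\,q(d).$$

By (6), $\Gamma\ge[1-\kappa(p+\beta)]\,q(d)=\gamma\,q(d)$. Finally, $d+1+\nu\le2n$, so

$$q(d)\ge\frac1{2n}+\frac{\beta\nu}{4n^2}\ge\frac{(1+\beta)\eta}{4n}.\qquad∎$$

It remains to reduce the order to $k$. The polynomial $W_h$ uses most of the available degree, and the rest suffices to approximate $G$, $\Lambda$ and $Y$. Put $\delta=\gamma\eta/8$.

**Lemma 5.** *If $k$ exceeds a constant that depends only on $\gamma$, there is a polynomial $\tilde g(u,v)$ of total degree at most $k$ such that $\tilde g(0,0)=0$ and both first partial derivatives of $\tilde g-g$ are at most $\delta$ in absolute value on $[0,1]^2$.*

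*Proof of Lemma 5.* See Appendix. ∎

### 4.2 The lower bound

We can now prove the main result.

*Proof of Theorem 2.* Consider the technology

$$f=\tilde g(u,v)+3\delta v,\qquad u=\frac dn,\quad v=\frac{c+d}n.$$

It has order $k$. When an inactive agent chooses $C$, only $v$ rises, by $1/n$. When she chooses $D$, both $u$ and $v$ rise by $1/n$. By Lemmas 3 and 5, output rises by at least $(3\delta-2\delta)/n>0$ in either case. So $f$ is increasing, and all marginal contributions of an active agent are positive. By (1) and (2), action $o$ is strictly dominated.

Suppose now that all agents are active. When $i$ replaces $C$ by $D$, each sub-profile in which she is active keeps its value of $v$, and its value of $u$ rises by $1/n$. Her gain under $f$ therefore differs from her gain under $g$ by at most $(1+\beta)\delta/n$. By Lemma 4, the gain under $g$ is at least $2(1+\beta)\delta/n$. Hence $D$ strictly dominates $C$ once $o$ has been eliminated. This proves the first property.

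At $\mathbf C$ and at $\mathbf D$, all agents receive the same pay, so it suffices to compare outputs. We have

$$0<f(\mathbf D)\le g(1,1)+5\delta=\frac1{1+\eta}+\frac{5\gamma\eta}8\le1,\qquad f(\mathbf C)\ge g(0,1)=\kappa\,Q(1).$$

For $k$ large in terms of $\gamma$ alone, the inequalities $m\ge k$ and $\eta\le k^{-1/2}$ give

$$Q(1)\ge(1-\gamma)\ln m-\ln2+(1-\eta)\beta\ge(1-2\gamma)(\ln m+\beta).$$

For such $k$, Lemma 2 also gives $\mu_h\le(1-\gamma)^{-3}j_0^2/k^2$. Therefore

$$\frac{f(\mathbf C)}{f(\mathbf D)}\ge(1-\gamma)^4(1-2\gamma)\,\frac{\ln m+\beta}{1/n+j_0^2/k^2+\beta}.$$

Since $(1-\gamma)^4(1-2\gamma)\ge1-6\gamma=1-\varepsilon$, the second property follows. ∎

**Corollary 1.** *As $k\to\infty$, uniformly in $n\ge k$ and $\alpha\in(0,1]$,*

$$(1-o(1))\,\frac{\ln m+\beta}{1/n+j_0^2/k^2+\beta}\le\Pi(n,k,\alpha)\le\overline\Pi(n,k,\alpha)\le(1+o(1))\,\frac{\ln m+\beta}{\max\{1/n,\ j_0^2/k^2\}+\beta}.\tag{7}$$

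*In particular:*

1. *for every $\alpha\in(0,1]$, $\ \sup_{n\ge k}\Pi(n,k,\alpha)=(2/j_0^2+o(1))\,k^2\ln k$;*
2. *if $k/\sqrt n\to\infty$, then $\Pi(n,k,1)=(1+o(1))\,n\ln n$.*

*Proof of Corollary 1.* The bounds (7) follow from Theorem 2, Proposition 1 and Lemma 2. In the first statement, the upper bound is $(1+2\ln k)/\mu_{k-1}$, by Proposition 1. For the lower bound, fix $k$ and $\alpha$ and let $n\to\infty$ in Theorem 2, so that $m=k^2$ and $\beta\to0$. In the second statement, $\beta=0$, eventually $m=n$, and $j_0^2/k^2=o(1/n)$. ∎

The two ends of (7) differ by a factor of at most $2+o(1)$. They agree asymptotically when $n/k^2$ tends to zero or to infinity.

## 5 Some applications

In this section, we examine two ways in which a society might try to improve the guarantee: raising the tax, and changing the principles that govern pay.

### 5.1 Social justice and inclusion: how high must the tax be?

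DPT's Theorem 4 gives, for each economy, a threshold $\alpha_0>0$ such that a Pareto-efficient equilibrium exists whenever $\alpha\le\alpha_0$. No threshold works for all technologies, even with a fixed population. Indeed, if $n\ge k\ge2$, then $p^+\ge3/2$ and $p^-\le1/2$ by Example 2. For every $\alpha>0$, we may thus take $M>1$ in the proof of Theorem 1, and the unique equilibrium is then Pareto-dominated.

A planner who does not know the technology may instead aim for a fraction $1/\lambda$ of the optimal output. The largest untaxed share that meets this target for all increasing technologies of order $k$ is

$$\alpha^*(n,k,\lambda)=\sup\{\alpha\in(0,1]:\ \Pi(n,k,\alpha)\le\lambda\}.$$

**Corollary 2.** *Fix $\lambda>1$. As $k\to\infty$, uniformly in $n\ge k$,*

$$\alpha^*(n,k,\lambda)=(1+o(1))\,\frac{\lambda-1}{n\ln m}.$$

*Proof of Corollary 2.* By Proposition 1, $\Pi\le\lambda$ whenever $\beta\ge(1+\ln m)/(\lambda-1)$.

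Conversely, fix $\varepsilon\in(0,1)$, and let $k\ge k_0$ be large enough that $1/k+j_0^2/k^2\le1$. If $\Pi\le\lambda$, Theorem 2 gives $(1-\varepsilon)(\ln m+\beta)\le\lambda(1+\beta)$, that is,

$$\beta\ge\frac{(1-\varepsilon)\ln m-\lambda}{\lambda-1+\varepsilon}.$$

Since $m\ge k$ and $\varepsilon$ is arbitrary, the infimum of the values of $\beta$ that meet the target is $(1+o(1))\ln m/(\lambda-1)$. The result follows from $\alpha=1/(1+n\beta)$. ∎

At such a tax rate, the total amount distributed according to merit is $\alpha^*f(x)$. For large $k$, this is less than the basic income of a single agent. A constant guarantee therefore requires pay that is very close to the equal split.

### 5.2 Relaxing the principles of market justice

If local efficiency is abandoned, the loss disappears. It is well known that paying each agent $f(x)-f(x_{-i},o_i)$ makes every optimal profile an equilibrium (see, for example, Augustine et al., 2011). We now consider anonymity and marginality. When marginality is dropped, we replace it by the following condition, which the Shapley scheme satisfies.

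**Definition 4.** A scheme on $\{o,C,D\}^N$ *respects independent firms* if the following holds whenever $f=V_C(c)+V_D(d)$ with $V_C(0)=V_D(0)=0$. Agents who choose $C$ receive $V_C(c)/c$, agents who choose $D$ receive $V_D(d)/d$, and inactive agents receive zero.

**Theorem 3.** *Let $n\ge k\ge2$ and $\alpha\in(0,1]$. Let $\phi$ be a scheme on $\{o,C,D\}^N$, and let agent $i$ receive $\alpha\phi_i(f,x)+(1-\alpha)f(x)/n$. In each of the following cases, there is an increasing technology of order $k$ with a unique equilibrium and a price of stability of at least $\lambda$:*

1. *$\phi$ satisfies local efficiency, unproductivity and marginality, and $\lambda<\dfrac{1+\beta}{1/n+\mu_{k-2}+\beta}$;*
2. *$\phi$ respects independent firms, $\lambda<1/\mu_{k-2}$, and $n$ is large enough in terms of $k$, $\alpha$ and $\lambda$.*

*Proof of Theorem 3.* Write $W=W_{k-2}$ and $\mu=\mu_{k-2}$, and let $\delta>0$ be small. Gains now refer to $\phi_i+\beta f$.

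*Case 1.* Suppose that all marginal contributions of an active agent $i$ at $x$ are at least $w$. Under the technology $y\mapsto w\cdot1[y_i=x_i]$, the other agents are unproductive, so $\phi$ gives her $w$ at $x$. By marginality, $\phi_i(f,x)\ge w$, with equality if all her marginal contributions equal $w$. A comparison with the zero technology shows in the same way that $\phi$ gives zero to inactive agents.

Put $p=1/n+\mu$, and consider the auxiliary technology $f_0=\delta c+\sum_{r=1}^cW(r/n)$. By local efficiency and (3), some agent $i$ has $\phi_i(f_0,\mathbf C)\le p+\delta$. For this agent, define

$$f(x)=\delta c+1[x_i=C]\,W(c/n)+1[x_i=D]\,w,\qquad w=\frac{p+\beta}{1+\beta}+2\delta.$$

This technology is increasing and has order $k$.

For any agent other than $i$, the marginal contributions of $C$ are at least $\delta$, and those of $D$ and $o$ are zero. Action $C$ is thus strictly dominant for these agents. At $\mathbf C$, agent $i$ has the same marginal contributions under $f$ as under $f_0$, so $\phi_i(f,\mathbf C)\le p+\delta$. If she chooses $D$, all her marginal contributions equal $w$. Her gain from this deviation is at least

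$$(w-p-\delta)+\beta(w-1-\delta)=(1+\beta)\delta>0.$$

She also strictly prefers $D$ to $o$. The equilibrium is therefore unique, and its output is $w+(n-1)\delta$. Since $f(\mathbf C)\ge1$, the claim follows for small $\delta$.

*Case 2.* Let $B(z)=\int_0^1W(1-tz)\,dt$. This polynomial has degree at most $k-1$. It is non-increasing on $[0,1]$, with $B(0)=1$ and $B(1)=\mu$, and $zB(z)=\int_0^zW(1-t)\,dt$ is non-decreasing. Put

$$V_D(d)=d\,B(d/n),\qquad V_C(c)=(1-\delta)\,c\,B\!\left(\frac{n+1-c}n\right).$$

Both functions are non-decreasing on $\{0,\dots,n\}$, so $f=V_C(c)+V_D(d)$ is increasing and has order $k$. The scheme $\phi$ gives a positive amount to every active agent, and hence $o$ is strictly dominated.

Suppose that all agents are active and that $d$ agents other than $i$ choose $D$. Then $\phi$ gives agent $i$ the amount $B(\frac{d+1}n)$ for $D$ and $(1-\delta)B(\frac{d+1}n)$ for $C$. Her move from $C$ to $D$ lowers output by at most one increment of $V_C$. Each such increment is at most $K=1+\max_{[0,1]}|B'|$, which depends only on $k$. Her gain is thus at least $\delta\mu-K/(\alpha n)$, which is positive for large $n$.

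So $\mathbf D$ is the only equilibrium, and $f(\mathbf C)/f(\mathbf D)=(1-\delta)B(1/n)/\mu$. This exceeds $\lambda$ if we first take $\delta$ small and then $n$ large. ∎

For fixed $k$ and $\alpha$, the bound in the first case tends to $1/\mu_{k-2}$ as $n\to\infty$. By Lemma 2, $1/\mu_{k-2}=(1+o(1))k^2/j_0^2$. A comparison with Corollary 1 shows that, in large economies, neither class of schemes improves on the Shapley scheme by a factor of more than $(2+o(1))\ln k$. The theorem assumes neither linearity nor continuity of $\phi$.

## 6 Contributions to the closely related literature

The model, the existence of equilibrium, and the use of taxation to restore efficiency come from DPT. Their efficiency results are qualitative. We quantify the loss in their economy and the tax needed to contain it. Mixing pay according to work with equal sharing is an older idea, found in Sen (1966). Unlike in Holmström (1982), the inefficiency studied here does not come from the cost of effort. It comes from rewarding contributions to teams that do not form.

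Our work also belongs to the literature on the efficiency of Shapley sharing. That Shapley payoffs define a potential game (Monderer and Shapley, 1996) follows from Hart and Mas-Colell (1989); see Ui (2000). Bounding the price of stability by comparing the potential with the objective is the method of Anshelevich et al. (2008), and the upper bound in Theorem 1 uses it. For monotone submodular team profits, Augustine et al. (2011) show that all equilibria are within a factor $2-1/n$ of the optimum, with a nearly matching example. Feldman, Tennenholtz and Weinstein (2014) find a price of stability that is linear in the number of agents for Shapley pay in a signaling problem.

The closest bounds are those of Klimm and Schmand (2015) for cost sharing. For arbitrary non-decreasing costs, they prove an upper bound of $nH_n$ for the Shapley rule. Using Gopalakrishnan, Marden and Wierman (2014), they prove a lower bound of the same order for all budget-balanced uniform protocols that guarantee an equilibrium. The case $k=n$, $\alpha=1$ of Theorem 1 is a profit-sharing counterpart of their result. Roughgarden and Schrijvers (2016) give tight bounds for potential minimizers under submodular costs.

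Bounds in terms of degree are known for congestion games whose costs are polynomials with non-negative coefficients (Kollias and Roughgarden, 2015; Christodoulou and Gairing, 2016). There, the potential and the objective differ by a factor that is linear in the degree (see Feldotto et al., 2017). We allow interactions of either sign and do not assume submodularity. To our knowledge, the population-free guarantee in this setting, its order $k^2\ln k$, the sharp constant, and the dependence on the tax rate are new.

Finally, we borrow our tools on polynomials. Averaging a low-degree set function over sets of equal size is the symmetrization of Minsky and Papert (1969). The resulting threshold at degree $\sqrt n$ is familiar from Nisan and Szegedy (1994). Lemma 2 is classical (Szegő, 1975, Section 7.72), and Lemma 5 rests on a theorem of Bernstein. Our contribution is to build economies in which these extremal bounds are met by the *only* equilibrium, and to do so in Theorem 2 with non-negative marginal contributions everywhere.

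## 7 Conclusion

We have measured the efficiency of a free and fair economy with a fixed reference point and costless effort. When the technology is increasing and has order $k$, some equilibrium produces a fraction of the optimal output that does not depend on the size of the population. The best such guarantee is the reciprocal of $(2/j_0^2+o(1))k^2\ln k$. No fixed tax rate below 100 percent improves this asymptotic guarantee, and discriminatory pay that respects the other three principles improves it by at most a logarithmic factor.

Two questions remain open. First, the exact formula of Theorem 1 is proved for technologies that are increasing on average. For increasing technologies, our matching bounds are asymptotic in $k$, and they leave a factor of up to $2+o(1)$ when $n$ is of order $k^2$. Second, we do not know whether any scheme covered by Theorem 3 can save the logarithmic factor while still guaranteeing an equilibrium.

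## References

Alchian, A. A. and H. Demsetz (1972). Production, information costs, and economic organization. *American Economic Review* 62, 777–795.

Anshelevich, E., A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler and T. Roughgarden (2008). The price of stability for network design with fair cost allocation. *SIAM Journal on Computing* 38, 1602–1623.

Augustine, J., N. Chen, E. Elkind, A. Fanelli, N. Gravin and D. Shiryaev (2011). Dynamics of profit-sharing games. *Proceedings of IJCAI*. arXiv:1010.5081.

Christodoulou, G. and M. Gairing (2016). Price of stability in polynomial congestion games. *ACM Transactions on Economics and Computation* 4(2).

Demeze-Jouatsa, G. H., R. Pongou and J.-B. Tondji (2021). A free and fair economy: A game of justice and inclusion. arXiv:2107.12870.

Feldman, M., M. Tennenholtz and O. Weinstein (2014). Distributed signaling games. arXiv:1404.2861.

Feldotto, M., M. Gairing, G. Kotsialou and A. Skopalik (2017). Computing approximate pure Nash equilibria in Shapley value weighted congestion games. *Proceedings of WINE*. arXiv:1710.01634.

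Gopalakrishnan, R., J. R. Marden and A. Wierman (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research* 39, 1252–1296.

Grabisch, M. (1997). $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems* 92, 167–189.

Hart, S. and A. Mas-Colell (1989). Potential, value, and consistency. *Econometrica* 57, 589–614.

Holmström, B. (1982). Moral hazard in teams. *Bell Journal of Economics* 13, 324–340.

Joosten, R. (1996). *Dynamics, Equilibria, and Values*. Doctoral dissertation, Maastricht University.

Klimm, M. and D. Schmand (2015). Sharing non-anonymous costs of multiple resources optimally. *Proceedings of CIAC*. arXiv:1412.4456.

Kollias, K. and T. Roughgarden (2015). Restoring pure equilibria to weighted congestion games. *ACM Transactions on Economics and Computation* 3(4).

Minsky, M. and S. Papert (1969). *Perceptrons*. MIT Press.

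Monderer, D. and L. S. Shapley (1996). Potential games. *Games and Economic Behavior* 14, 124–143.

Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 301–313.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18, P64–P79.

Roughgarden, T. and O. Schrijvers (2016). Network cost-sharing without anonymity. *ACM Transactions on Economics and Computation* 4(2).

Sen, A. K. (1966). Labour allocation in a cooperative enterprise. *Review of Economic Studies* 33, 361–371.

Shapley, L. S. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*, 307–317. Princeton University Press.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Ui, T. (2000). A Shapley value representation of potential games. *Games and Economic Behavior* 31, 121–135.

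Young, H. P. (1985). Monotonic solutions of cooperative games. *International Journal of Game Theory* 14, 65–72.

## Appendix

**Proof of Lemma 2.** Let $\mathcal P_\ell$ be the Legendre polynomial of degree $\ell$, shifted to $[0,1]$. We use three classical facts from Szegő (1975).

- We have $|\mathcal P_\ell|\le1$ on $[0,1]$, and the polynomials $\sqrt{2\ell+1}\,\mathcal P_\ell$ are orthonormal there.
- Gauss quadrature at the $\ell$ zeros of $\mathcal P_\ell$ has positive weights and is exact up to degree $2\ell-1$ (Section 3.4).
- The smallest zero of $\mathcal P_\ell$ is $\xi_\ell=(1-\cos\theta_\ell)/2$, where $\ell\theta_\ell\to j_0$ (Theorem 8.1.2).

Let $\rho$ be a density of degree $r$. Since $|\int_0^1\rho\,\mathcal P_\ell|\le1$, we have on $[0,1]$

$$\rho(t)=\sum_{\ell=0}^r(2\ell+1)\,\mathcal P_\ell(t)\int_0^1\rho\,\mathcal P_\ell\le\sum_{\ell=0}^r(2\ell+1)=(r+1)^2.$$

The densities of degree $r$ thus form a compact set, and $\mu_r$ is attained. By reflection, $\mu_r$ is also the smallest possible value of $\int_0^1t\rho(t)\,dt$. With $K=(r+1)^2$,

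$$\int_0^1t\rho(t)\,dt=\int_0^1\left(1-\int_0^z\rho\right)dz\ge\int_0^{1/K}(1-Kz)\,dz=\frac1{2K}.$$

Now let $r=2\ell-2$. Gauss quadrature is exact for both $\rho(t)$ and $t\rho(t)$, so $\int_0^1t\rho(t)\,dt$ is a weighted average of the zeros of $\mathcal P_\ell$. It is therefore at least $\xi_\ell$. Equality holds for the density proportional to $[\mathcal P_\ell(t)/(t-\xi_\ell)]^2$, which vanishes at all the other zeros. Hence

$$\mu_{2\ell-2}=\xi_\ell=(1+o(1))\,\frac{j_0^2}{4\ell^2}.$$

Since $\mu_r$ is non-increasing in $r$, it follows that $r^2\mu_r\to j_0^2$. ∎

**Proof of Lemma 5.** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2), transported to $[0,1]$. Let $\sigma>1$, and consider the ellipse with foci 0 and 1 whose major axis has length $(\sigma+\sigma^{-1})/2$. Suppose that a real function on $[0,1]$ extends analytically to the interior of this ellipse, with modulus at most $M$. Then, for every $r\ge0$, it is within $2M\sigma^{-r}/(\sigma-1)$ of a real polynomial of degree at most $r$, uniformly on $[0,1]$.

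**Step 1. Approximation of $G$, $\Lambda$ and $Y$.** Take the ellipse whose major axis is $[-\eta/2,\,1+\eta/2]$. Its parameter is $\sigma=1+\eta+\sqrt{2\eta+\eta^2}\ge1+\sqrt\eta$. In its interior, the derivatives of the three functions are analytic and satisfy

$$|G'(z)|=\frac\eta{|z+\eta|^2}\le\frac4\eta,\qquad |\Lambda'(z)|=\frac1{|z+2\eta|}\le\frac1\eta,\qquad |Y'(z)|\le\frac{2e}\eta.$$

We may thus take $M=6/\eta$. Let $k\ge15/\gamma$ and $r=\lfloor\gamma k/3\rfloor$, so that $r\ge\gamma k/4$. By (4), $\eta^{-3/2}\le k^3$ and $\ln(1+\sqrt\eta)\ge\sqrt\eta/2\ge k^{\gamma-1}/2$. Each derivative is therefore approximated on $[0,1]$ by a polynomial of degree at most $r$, with error at most

$$12\,\eta^{-3/2}(1+\sqrt\eta)^{-r}\le\theta,\qquad\text{where }\ \theta=12k^3e^{-\gamma k^\gamma/8}.$$

Integrate these polynomials, matching the values of $G$, $\Lambda$ and $Y$ at 0. We obtain polynomials $\tilde G$, $\tilde\Lambda$ and $\tilde Y$ of degree at most $r+1$. On $[0,1]$, their values and first derivatives are within $\theta$ of those of $G$, $\Lambda$ and $Y$.

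**Step 2. The polynomial $\tilde g$.** Put $\tilde Q=\tilde\Lambda+\beta\tilde G$ and

$$\tilde g(u,v)=\tilde G(u)+\kappa\,v^2\,W_h(v)\,\tilde Y(v)\,[\tilde Q(v)-\tilde Q(u)].$$

Then $\tilde g(0,0)=0$, and the total degree of $\tilde g$ is at most

$$2+(h+1)+2(r+1)\le k-\frac{\gamma k}3+5\le k.$$

**Step 3. The error.** The function $g-G$ is a linear combination of four products. Each is $v^2W_h(v)Y(v)$ multiplied by one of $\Lambda(v)$, $\Lambda(u)$, $G(v)$ and $G(u)$. The coefficients are $\pm\kappa$ and $\pm\kappa\beta$, and by (4) they are at most $2k^2$ in absolute value. By (4) and Lemma 2, every factor and its first derivative are at most $2k^2$ in absolute value on $[0,1]$.

In passing to $\tilde g$, we change only the last two factors of each product, and we change their values and derivatives by at most $\theta$. Once $\theta\le1$, the product rule bounds both first partial derivatives of $\tilde g-g$ by $K_0k^6\theta$, where $K_0$ is an absolute constant.

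Finally, $\delta\ge\gamma/(8k^2)$, while $\theta$ tends to zero faster than any power of $1/k$. Hence $K_0k^6\theta\le\delta$ for all $k$ above a constant that depends only on $\gamma$, and not on $n$ or $\alpha$. ∎
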